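# Unsourced Sparse Regression Codes with One Random Bit per User achieve the Symmetric MAC Capacity for Every Set of Distinct Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsourced random access (U-RA), $K$ active users share one codebook and the receiver returns a list of at most $K$ messages. Fengler, Jung and Caire showed that a sparse regression code (SPARC) concatenated with an outer code reaches the symmetric Shannon capacity of the Gaussian channel when the messages are independent and evenly distributed. We determine how much of this randomness is needed. We let $K\to\infty$ at a fixed total signal-to-noise ratio $\Gamma=K\,\mathsf{SNR}$, with $M\gg K$ messages and blocklength $n$. If each user multiplies its codeword by a private random sign, a fixed concatenated SPARC has vanishing per-user error probability for *every* set of $K$ distinct messages, provided that $\lim \frac Kn\ln\frac MK<\frac12\ln(1+\Gamma)$. The decoder is an exhaustive search. One bit is also necessary: under this criterion, any code whose encoder has an average entropy of at most $\beta<1$ bits stays an explicit distance below the Shannon limit. If messages may be repeated arbitrarily, the limit can be approached with any number of fair bits per user that tends to infinity, and with no fixed number.

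## I. Introduction

Machine-type networks connect a large population of simple devices to one access point, and only a small part of the population transmits at any time. Models for this situation let the number of active users grow with the blocklength [1], [2]. In the U-RA model of Polyanskiy [2] all devices use the same codebook, and a user is served if its message appears in the receiver's list. The error probability is usually averaged over independent uniform messages. Sensor reports, however, are structured and correlated. An average-case guarantee says nothing about the particular message sets that a deployment produces.

The coded compressed sensing scheme of [3] splits each transmission into sections that are linked by an outer code. Fengler, Jung and Caire related the inner code to the SPARCs of Joseph and Barron [4]. Their main theorem [5, Thm. 1] states that the concatenation is reliable under optimal decoding at all sum-rates below $\frac12\log(1+K\,\mathsf{SNR})$. The analysis uses the replica-symmetric potential and assumes independent, evenly distributed messages. The journal version [6] keeps this assumption. The corresponding average-case threshold for sparse regression was proved by Reeves, Xu and Zadik [7] for sufficiently large total SNR. A survey of U-RA is given in [8].

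For a single user, expurgation turns an average-case code into a worst-case code. Dueck [9] showed that this fails for multiple-access channels (MACs). Randomized encoders restore the average-error region of the classical MAC [10]. Reductions based on Ahlswede's elimination technique [11] use of the order of $\log n$ random bits per user; see for example [12]. In U-RA one could scramble each message with a private seed that is sent along, but making most seeds distinct takes more than $\log_2K$ bits per user. A constant number of bits is known to increase the maximal-error sum-capacity of some MACs when the bits are used for cooperation between the encoders [13]. Such cooperation is not available in U-RA.

Our main contribution is to show that a single private random bit per user replaces the assumption on the messages in [5]. For $K\to\infty$ at fixed total SNR and $M/K\to\infty$, a concatenated SPARC with one random sign per user is reliable for every set of distinct messages, up to the Shannon limit. The sign may also be taken from the payload. The conclusion of [5, Thm. 1] then holds with a deterministic encoder when only one bit of each message is uniform and independent, and the remaining parts are arbitrary but mostly distinct. We also prove a converse for all codes in this regime. It shows that an encoder entropy bounded below one bit forces a gap to the Shannon limit. In particular, deterministic codes cannot reach the limit for all message sets. For arbitrarily repeated messages, we show that a diverging number of fair bits is necessary and sufficient. To our knowledge these thresholds are new. The value of the average-case limit is not.

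Random signs are a familiar device in compressed sensing [14], [15]. The difficulty here is to lose nothing in the rate. Signs randomize the sum of all codewords, but they do not randomize every partial sum: the users who drew $+1$ contribute half of the signed sum plus half of the unsigned sum, and the latter is fixed by the messages. We handle this with a decoder that tests the correlations of the individual codewords, and with an argument that confines all dangerous competitors of a message set to $O(K)$ codewords. The converse builds on the fact that good codes have nearly Gaussian outputs [16]. Following Polyanskiy and Wu [17], we turn this fact into a coupling by Talagrand's inequality [18].

## II. System model

There are $K$ active users, $n$ real channel uses and $M=2^B$ messages. An encoder assigns to each message $w\in[1:M]$ a random vector $\mathbf x(w)\in\mathbb R^n$ that always satisfies $\|\mathbf x(w)\|^2\le E:=n\,\mathsf{SNR}$. User $k$ holds the message $w_k$ and draws $\mathbf x_k$ from the law of $\mathbf x(w_k)$, independently of the other users. The receiver sees only

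$$\mathbf y=\sum_{k=1}^K\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_n).\tag{1}$$

The encoder *uses $r$ fair bits* if $\mathbf x(w)$ is a function of $w$ and of a uniform seed in $\{0,1\}^r$. For a general encoder, $H_{\rm enc}$ denotes the entropy of $\mathbf x(w)$ in bits, averaged over $w$. Thus $r$ fair bits give $H_{\rm enc}\le r$. All other information quantities are in nats.

The decoder outputs a list $\mathcal L(\mathbf y)$ of at most $K$ messages. For a tuple $\mathbf w=(w_1,\dots,w_K)$ the per-user error probability is

$$P_e(\mathbf w)=\frac1K\sum_{k=1}^K\mathbb P\big(w_k\notin\mathcal L(\mathbf y)\big).\tag{2}$$

We distinguish three criteria:

- $P_e^{\rm av}$ is the average of (2) over all tuples.
- $P_e^{\rm dist}$ is its maximum over tuples of distinct messages.
- $P_e^{\rm all}$ is its maximum over all tuples.

All limits are taken in the regime

$$K\to\infty,\qquad \frac MK\to\infty,\qquad K\,\mathsf{SNR}=\Gamma,\qquad \frac Kn\ln\frac MK\to S_0,\tag{3}$$

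with fixed $\Gamma,S_0\in(0,\infty)$. Note that (3) implies $K=o(n)$. The usual sum-rate $\frac Kn\ln M$ is at least $\frac Kn\ln\frac MK$. The two have the same limit when $B/\log K\to\infty$, as in the construction of [5]. We write $C(\Gamma)=\frac12\ln(1+\Gamma)$.

## III. Coding Construction

Each user first forms an *address* $j\in[1:m]$ and a *sign* $\sigma\in\{\pm1\}$. How they are obtained from the message and the seed is specified in the proof of Theorem 1. In all cases $m=2^d$ is a power of two and $\frac Kn\ln\frac mK\to S_0$.

The code has $L$ sections of size $2^J$. We allow any $J$ with $2^J/K\to\infty$, which includes the choice $J=\lceil\alpha\log_2K\rceil$, $\alpha>1$, of [5]. Put $Q=2^{J-1}$, choose integers $\ell\le Q/6$ with $\ell/K\to\infty$, and let $L=\ell d$.

The *outer code* is an $\mathbb F_2$-linear map $j\mapsto(i_j(1),\dots,i_j(L))$ from $\mathbb F_2^d$ to $(\mathbb F_2^{J-1})^L$ under which any two addresses agree in fewer than $d$ sections. Such a map exists. Under a uniformly random linear map, a given nonzero address has at least $d$ zero symbols with probability at most $\binom LdQ^{-d}\le(e/6)^d<2^{-d}$, and a union bound applies.

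For the *inner code* fix $\gamma\in(0,\Gamma)$ and put $a=\sqrt{\gamma/K}$. Let $\mathbf G_1,\dots,\mathbf G_L\in\mathbb R^{n\times Q}$ have iid $\mathcal N(0,1)$ entries, and denote their columns by $\mathbf g_i^{(l)}$. The coding matrix of section $l$ is

$$\mathbf A_l=\frac a{\sqrt L}\,(\mathbf G_l\,|\,{-\mathbf G_l})\in\mathbb R^{n\times 2^J}.$$

In each section a user selects column $i_j(l)$ from the half indicated by $\sigma$, and it transmits the sum of the selected columns. The codeword is therefore

$$\sigma a\boldsymbol\phi_j,\qquad \boldsymbol\phi_j=\frac1{\sqrt L}\sum_{l=1}^L\mathbf g^{(l)}_{i_j(l)}.$$

The matrix $\boldsymbol\Phi=(\boldsymbol\phi_1|\dots|\boldsymbol\phi_m)$ has iid rows $\mathcal N(0,\boldsymbol\Sigma)$, where

$$\Sigma_{jj}=1,\qquad 0\le\Sigma_{jj'}\le1/\ell\quad(j\ne j').\tag{4}$$

If user $k$ has address $j_k$ and sign $\sigma_k$, the channel becomes

$$\mathbf y=a\boldsymbol\Phi\mathbf u+\mathbf z,\qquad u_j=\sum_{k:\,j_k=j}\sigma_k.\tag{5}$$

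The inner and outer codes are decoded jointly. For a candidate $\mathbf v\in\mathbb Z^m$ with support $T$, put $\mathbf s=a\boldsymbol\Phi\mathbf v$ and $\mathbf e=\mathbf y-\mathbf s$, and define

$$\Psi(\mathbf v)=\max\left\{\Big|\frac{\|\mathbf v\|^2}K-1\Big|,\ \Big|\frac{\|\mathbf e\|^2}n-1\Big|,\ \frac1{\sqrt K}\Big\|\frac{\boldsymbol\Phi_T^\top\mathbf s}{an}-\mathbf v_T\Big\|,\ \frac1{\sqrt K}\Big\|\frac{\boldsymbol\Phi_T^\top\mathbf e}{an}\Big\|\right\}.\tag{6}$$

A subscript set selects columns or coordinates. The estimate $\hat{\mathbf u}$ is a minimizer of $\Psi$ over all integer vectors with $\|\mathbf v\|_1\le K$.

## IV. Main Result

The first theorem says that this construction reaches the Shannon limit without evenly distributed messages.

**Theorem 1.** *Consider the regime (3), let $2^J/K\to\infty$, and suppose that*

$$S_0<\tfrac12\ln(1+K\,\mathsf{SNR}).$$

*Each of the following is achieved by a sequence of concatenated codes as in Section III, with fixed matrices and with every codeword satisfying the power constraint.*

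*(a) The encoder uses one fair bit, and $P_e^{\rm dist}\to0$.*

*(b) For any prescribed sequence $r_K\to\infty$, the encoder uses at most $r_K$ fair bits, and $P_e^{\rm all}\to0$.*

*(c) The encoder is deterministic, and $\mathbb E P_e(\mathbf W)\to0$ for all random message tuples $\mathbf W$ with the following two properties. The last bits of the messages are iid fair and independent of the tuple of $(B-1)$-bit prefixes. The expected number of users who share their prefix with another user is $o(K)$. In particular $P_e^{\rm av}\to0$.*

The second theorem shows that the randomness in (a) and (b) cannot be reduced.

**Theorem 2.** *Consider any sequence of codes in the regime (3).*

*(a) If $P_e^{\rm dist}\to0$ and $\limsup H_{\rm enc}\le\beta\le1$, then*

$$S_0\le C(\Gamma)-\frac1{100}\left(\frac{(1-\beta)\,\Gamma}{1+\Gamma}\right)^4.$$

*Without a bound on $H_{\rm enc}$, the condition $P_e^{\rm dist}\to0$ implies $S_0\le C(\Gamma)$.*

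*(b) If $P_e^{\rm all}\to0$ and the encoders use a fixed number $r$ of fair bits, then*

$$S_0\le C(\Gamma)-\frac1{100}\left(\frac{2S_0}{4^r(1+\Gamma)}\right)^4.$$

Theorem 1 rests on the following result for the sparse recovery problem (5). Let $\nu_j$ be the number of users with address $j$.

**Theorem 3.** *In the setting of Section III let $S_0<C(\gamma)$. There is a sequence of realizations of $\boldsymbol\Phi$ with $\max_j a^2\|\boldsymbol\phi_j\|^2\le E$ and with the following property. Let the signs be iid fair. Let the addresses be deterministic, or random and independent of the signs and the noise, with $\max_j\nu_j/K\to0$ in probability. Then $\|\hat{\mathbf u}-\mathbf u\|^2/K\to0$ in probability.*

**Remark 1.** Theorem 1(c) contains the conclusion of [5, Thm. 1], with all parameters tending to infinity jointly. Our outer code differs from the one in [5]: its rate vanishes, and it is not decoded separately. For $J=\lceil\alpha\log_2K\rceil$ the code has a description of size polynomial in $K$ and $B$. As for the capacity result in [5], the decoder is not efficient.

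**Remark 2.** Theorems 1 and 2 locate exactly the amount of randomness at which the gap to the Shannon limit closes. We do not claim that the gaps in Theorem 2 have the optimal size.

*Proof of Theorem 1.* Choose $\gamma<\Gamma$ with $S_0<C(\gamma)$ and take $\boldsymbol\Phi$ from Theorem 3. All lists below have at most $K$ entries because $\|\hat{\mathbf u}\|_1\le K$.

(a) Let $m=M$. The address is the message and the sign is the private bit. The list is the support of $\hat{\mathbf u}$. For distinct messages, each missed message contributes $1$ to $\|\hat{\mathbf u}-\mathbf u\|^2$. Hence

$$P_e(\mathbf w)\le\mathbb E\min\{1,\|\hat{\mathbf u}-\mathbf u\|^2/K\}.$$

Apply Theorem 3 to the worst tuple for each $K$.

(b) Choose powers of two $q\to\infty$ with $2q\le2^{r_K}$ and $\ln q=o(\ln(M/K))$, and let $m=qM$. A user with message $w$ draws a fair sign and a uniform $\omega\in[1:q]$, and uses the address $(w,\omega)$. Let $\mathbf u_w\in\mathbb Z^q$ be the block of $\mathbf u$ belonging to $w$. The list is $\{w:\hat{\mathbf u}_w\ne0\}$.

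For every tuple we have $\mathbb E\sum_j\nu_j^2\le K+K^2/q$, so Theorem 3 applies. If $k_w\ge1$ users send $w$, then $\|\mathbf u_w\|^2$ has mean $k_w$ and variance $2k_w(k_w-1)/q$. By Chebyshev's inequality, $\|\mathbf u_w\|^2\ge k_w/2$ except with probability at most $8/q$. A missed message contributes $\|\mathbf u_w\|^2$ to the squared error. Therefore

$$P_e(\mathbf w)\le 8/q+\mathbb E\min\{1,2\|\hat{\mathbf u}-\mathbf u\|^2/K\},$$

which tends to zero along the worst tuples.

(c) Let $m=M/2$. The address is the prefix and the sign is the last bit. The list is $\{(j,\operatorname{sign}\hat u_j):\hat u_j\ne0\}$. The hypothesis gives $\mathbb E\max_j\nu_j=o(K)$, so Theorem 3 applies. A user who is alone at its address $j$ is missed only if $\hat u_j\ne u_j$, and the expected number of remaining users is $o(K)$. For independent uniform messages this expected number is at most $2K^2/M=o(K)$. ∎

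We turn to Theorem 3. In its proof, $o(\cdot)$ terms may depend on the fixed constants, but they are uniform in the sets, events and vectors concerned. Let $\mathbb P_0$ be the law under which $\boldsymbol\Phi$ has iid $\mathcal N(0,1)$ entries. The first lemma compares the SPARC with this law.

**Lemma 1.** *Fix $N\in\mathbb N$ and $\theta\in(0,1)$. Let $|U|\le NK$, and let the event $\mathcal E$ depend only on $\boldsymbol\Phi_U$ and on variables independent of $\boldsymbol\Phi$. Then $\mathbb P(\mathcal E)\le e^{o(n)}\,\mathbb P_0(\mathcal E)^\theta$.*

*Proof.* By (4), the eigenvalues $\lambda_i$ of the row covariance of $\boldsymbol\Phi_U$ satisfy $\sum_i(\lambda_i-1)^2\le(NK/\ell)^2\to0$. Let $Z$ be the likelihood ratio of $\boldsymbol\Phi_U$ between $\mathbb P$ and $\mathbb P_0$, and let $p=1/(1-\theta)$. A Gaussian integral gives

$$\mathbb E_0Z^p=\prod_i\big[\lambda_i^{p-1}\big(p-(p-1)\lambda_i\big)\big]^{-n/2}.$$

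The logarithm of the bracket and its first derivative vanish at $\lambda_i=1$. Hence $\ln\mathbb E_0Z^p=O\big(n\sum_i(\lambda_i-1)^2\big)=o(n)$. Hölder's inequality completes the proof. ∎

The worst choice of $O(K)$ columns need not be nearly orthogonal. The next lemma shows that the deviation is essentially confined to a bounded number of directions, which a vector with random signs will miss.

**Lemma 2.** *Fix $N\in\mathbb N$. There are a constant $\Lambda$ and a sequence $\zeta\to0$ such that, with probability tending to one, $\max_j\|\boldsymbol\phi_j\|^2\le n\Gamma/\gamma$ and every $U$ with $|U|\le NK$ satisfies*

$$\tfrac1n\boldsymbol\Phi_U^\top\boldsymbol\Phi_U=\mathbf I+\mathbf R_1+\mathbf R_2,\qquad\|\mathbf R_1\|_{\rm op}\le\zeta,\quad\|\mathbf R_2\|_F\le\Lambda.$$

*Proof.* Each $\|\boldsymbol\phi_j\|^2$ is $\chi^2_n$-distributed and $\ln m=o(n)$. The first claim follows from the Chernoff bound and a union bound.

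Let $\mathcal A$ be the set of $n\times|U|$ matrices whose singular values all lie within $3\sqrt{NK}$ of $\sqrt n$. Under $\mathbb P_0$, the singular values of $\boldsymbol\Phi_U$ lie within $\sqrt{|U|}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [19]. So $\mathbb P_0(\boldsymbol\Phi_U\in\mathcal A)\ge1/2$. By Gaussian concentration [20], the Frobenius distance from $\boldsymbol\Phi_U$ to $\mathcal A$ exceeds $c\sqrt n$ with $\mathbb P_0$-probability at most $e^{-c^2n/2}$. By Lemma 1 the $\mathbb P$-probability is at most $e^{-c^2n/4+o(n)}$.

For large $K$ there are at most $(em/K)^{NK}\le e^{NC(\gamma)n}$ sets $U$. Take $c^2>4NC(\gamma)$. Then, with probability tending to one, every $\boldsymbol\Phi_U$ is within distance $c\sqrt n$ of some $\boldsymbol\Phi'\in\mathcal A$. Put $\mathbf R_1=\boldsymbol\Phi'^\top\boldsymbol\Phi'/n-\mathbf I$, whose operator norm is $O(\sqrt{K/n})$. Since $\|\boldsymbol\Phi'\|_{\rm op}\le2\sqrt n$, the remainder satisfies $\|\mathbf R_2\|_F\le4c+c^2$. ∎

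We now measure how unlikely a competing vector is. For a subspace $F\subset\mathbb R^n$ let $\mathbf P_F^\perp$ be the projection onto its orthogonal complement, and define the *cost*

$$\kappa_F(\mathbf h)=\frac12\left[\frac{\|\mathbf h\|^2}n-1-\ln\frac{\|\mathbf P_F^\perp\mathbf h\|^2}n\right]\in[0,\infty].$$

**Lemma 3.** *Fix $N\in\mathbb N$ and $\theta\in(0,1)$. If $F$ is fixed with $\dim F\le NK+1$ and $\mathbf h\sim\mathcal N(0,\mathbf I_n)$, then $\mathbb P(\kappa_F(\mathbf h)\ge t)\le e^{-\theta nt+o(n)}$, uniformly in $t\ge0$.*

*Proof.* Let $k=n-\dim F$. Write $\|\mathbf h\|^2=V_1+V_2$, where $V_1\sim\chi^2_{n-k}$ and $V_2=\|\mathbf P_F^\perp\mathbf h\|^2\sim\chi_k^2$ are independent. With $Y=\frac k2\big[\frac{V_2}k-1-\ln\frac{V_2}k\big]$ we have

$$n\kappa_F(\mathbf h)\le\frac{V_1}2+\frac nkY+\frac n2\ln\frac nk.$$

The Chernoff bounds for the two tails of $V_2$ give $\mathbb P(Y\ge t)\le2e^{-t}$. Since $k/n\to1$,

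$$\mathbb E e^{\theta n\kappa_F(\mathbf h)}\le(1-\theta)^{-(n-k)/2}\,(n/k)^{n/2}\,O(1)=e^{o(n)}.$$

Markov's inequality gives the claim. ∎

The next lemma is deterministic, and it is the source of the Shannon limit. It says that any part of a good candidate costs at least its proportional share of the capacity.

**Lemma 4.** *For $\epsilon\in(0,1)$ and $0<C'<C(\gamma)$ there is a $\delta>0$, depending only on $\epsilon,C',\gamma$, with the following property. Suppose that $\Psi(\mathbf v)\le\delta$, that $\mathbf v=\mathbf v'+\mathbf v''$ with disjoint supports, and that $x:=\|\mathbf v'\|^2/K\ge\epsilon$. Then every subspace $F$ containing $\mathbf y$ and $\boldsymbol\Phi\mathbf v''$ satisfies*

$$\kappa_F\big(\boldsymbol\Phi\mathbf v'/\|\mathbf v'\|\big)\ge xC'.$$

*Proof.* Let $\mathbf s,\mathbf e$ be as in (6), and put $\mathbf s'=a\boldsymbol\Phi\mathbf v'$ and $\mathbf p=\mathbf P_F^\perp\mathbf s'$. Rescale these four vectors by $n^{-1/2}$. The cost $\kappa$ in question is then given by

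$$2\kappa=\frac{\|\mathbf s'\|^2}{\gamma x}-1+\ln\frac{\gamma x}{\|\mathbf p\|^2}.\tag{7}$$

Take inner products of the last two vectors in (6) with $\mathbf v_T$ and $\mathbf v'_T$, and use the first two terms of (6). Up to errors $O(\delta)$ this gives

$$\|\mathbf s\|^2=\gamma,\quad\|\mathbf e\|^2=1,\quad\langle\mathbf s',\mathbf s\rangle=\gamma x,\quad\langle\mathbf s,\mathbf e\rangle=\langle\mathbf s',\mathbf e\rangle=0.\tag{8}$$

Since $\mathbf s-\mathbf s'$ and $\mathbf s+\mathbf e$ lie in $F$, we also have

$$\langle\mathbf p,\mathbf s'\rangle=\langle\mathbf p,\mathbf s\rangle=-\langle\mathbf p,\mathbf e\rangle=\|\mathbf p\|^2.\tag{9}$$

Suppose there is a sequence of instances with $\delta\to0$ and $\kappa<xC'$. We have $\epsilon\le x\le1+\delta$ and $\|\mathbf p\|\le\|\mathbf s'\|$. So (7) shows that $\|\mathbf s'\|$ is bounded and that $\|\mathbf p\|$ is bounded away from zero. Along a subsequence, $x$ and the Gram matrix of the four vectors converge. The limit is the Gram matrix of four vectors in $\mathbb R^4$, for which we keep the same names. They satisfy (8) and (9) exactly, with $x\in[\epsilon,1]$, $\mathbf p\ne0$ and $\kappa\le xC'$.

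The vectors $\mathbf s$, $\mathbf e$ and $\mathbf f=\mathbf s'-x\mathbf s$ are mutually orthogonal, and $\langle\mathbf p,\mathbf f\rangle=(1-x)\|\mathbf p\|^2$. Let first $x<1$. Then $\mathbf f\ne0$, and we write $\|\mathbf f\|^2=\gamma x(1-x)\lambda$ with $\lambda>0$. Bessel's inequality for $\mathbf p$ gives

$$\frac1{\|\mathbf p\|^2}\ge\frac1\gamma+1+\frac{(1-x)^2}{\|\mathbf f\|^2}.$$

Insert this and $\|\mathbf s'\|^2=\gamma x^2+\|\mathbf f\|^2$ into (7). By concavity of the logarithm,

$$\begin{aligned}2\kappa&\ge(1-x)(\lambda-1)+\ln\Big(x(1+\gamma)+\frac{1-x}\lambda\Big)\\&\ge x\ln(1+\gamma)+(1-x)(\lambda-1-\ln\lambda)\ \ge\ 2xC(\gamma).\end{aligned}$$

If $x=1$, then $\|\mathbf s'\|^2\ge\gamma$, and Bessel's inequality with $\mathbf s$ and $\mathbf e$ gives $\gamma/\|\mathbf p\|^2\ge1+\gamma$. So again $\kappa\ge xC(\gamma)$. Both cases contradict $\kappa\le xC'$. ∎

For one fixed message set, Lemmas 1, 3 and 4 give a failure probability $e^{-cn}$ for the competitors, with a small $c>0$. This is too weak for a union bound over all message sets. We therefore enlarge each set by its most dangerous competitors.

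Fix $C'$ with $S_0<C'<C(\gamma)$, and fix $\epsilon\in(0,1)$. Let

$$\mathcal V=\{\mathbf v\in\mathbb Z^m:\ \|\mathbf v\|_1\le K,\ \epsilon K\le\|\mathbf v\|^2\le2K\},$$

and let $F(U,\mathbf z)$ be the span of $\mathbf z$ and the columns of $\boldsymbol\Phi_U$. Call $\mathbf v\in\mathcal V$ an *intruder* for $(U,\mathbf z)$ if it vanishes on $U$ and

$$\kappa_{F(U,\mathbf z)}\big(\boldsymbol\Phi\mathbf v/\|\mathbf v\|\big)\ge C'\|\mathbf v\|^2/K.$$

For a given $\boldsymbol\Phi$, call $U$ *closed* if the probability over $\mathbf z\sim\mathcal N(0,\mathbf I_n)$ that $(U,\mathbf z)$ has an intruder is at most $\epsilon$.

**Lemma 5.** *There is a constant $N=N(\epsilon)$ such that, with probability tending to one over $\boldsymbol\Phi$, every set of at most $K$ addresses is contained in a closed set of at most $NK$ addresses.*

*Proof.* Choose $\theta\in(0,1)$ and $S_1$ with $S_0<S_1<\theta^2C'$. Then choose $N$ with $N\epsilon(\theta^2C'-S_1)>S_1$.

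For large $K$ there are at most $(em/K)^K\le e^{nS_1}$ sets of size at most $K$. An integer vector with $\|\mathbf v\|^2=t$ has $\|\mathbf v\|_1\le t$. So the number of $\mathbf v\in\mathcal V$ with $\|\mathbf v\|^2=t$ is at most

$$2^t\binom{m+t}t\le\Big(\frac{4em}{\epsilon K}\Big)^t\le e^{nS_1t/K}.\tag{10}$$

Let $\mathbf z_1,\dots,\mathbf z_N$ be iid noise vectors, independent of $\boldsymbol\Phi$. A *chain* is a tuple $(U_0,\mathbf v_1,\dots,\mathbf v_N)$ in which $|U_0|\le K$ and each $\mathbf v_i\in\mathcal V$ vanishes on $U_{i-1}$, where $U_i=U_{i-1}\cup\operatorname{supp}\mathbf v_i$. The chain *occurs* if, for every $i$, the vector $\mathbf v_i$ is an intruder for $(U_{i-1},\mathbf z_i)$.

Fix a chain. Under $\mathbb P_0$, the vector $\boldsymbol\Phi\mathbf v_i/\|\mathbf v_i\|$ is standard Gaussian and independent of $(\boldsymbol\Phi_{U_{i-1}},\mathbf z_1,\dots,\mathbf z_i)$. These variables determine $F(U_{i-1},\mathbf z_i)$ and the first $i-1$ intruder events. Apply Lemma 3 successively, and then Lemma 1 to the at most $(N+1)K$ columns involved. The chain occurs with $\mathbb P$-probability at most

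$$\exp\Big(-\theta^2C'\frac nK\sum_{i=1}^N\|\mathbf v_i\|^2+o(n)\Big).$$

Summing over all chains with (10), we get

$$\mathbb P(\text{some chain occurs})\le e^{nS_1+o(n)}\Big(2Ke^{-n\epsilon(\theta^2C'-S_1)}\Big)^N\to0.\tag{11}$$

Now fix a $\boldsymbol\Phi$ for which some $U_0$ with $|U_0|\le K$ has no closed superset of size at most $NK$. Reveal $\mathbf z_1,\dots,\mathbf z_N$ in turn. At step $i$ let $\mathbf v_i$ be the first intruder for $(U_{i-1},\mathbf z_i)$ in a fixed ordering, if there is one. Since $|U_{i-1}|\le iK\le NK$, the set $U_{i-1}$ is not closed, and step $i$ succeeds with conditional probability greater than $\epsilon$. Thus, given such a $\boldsymbol\Phi$, some chain occurs with probability at least $\epsilon^N$. The probability of drawing such a $\boldsymbol\Phi$ is therefore at most $\epsilon^{-N}$ times (11), which tends to zero. ∎

*Proof of Theorem 3.* For each $\epsilon\in\{1/2,1/3,\dots\}$, the conclusions of Lemmas 2 and 5 with $N=N(\epsilon)$ hold with probability tending to one. By a diagonal argument we can fix one sequence of realizations for which, for every such $\epsilon$, they hold for all large $K$. The power constraint follows from Lemma 2.

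Fix such an $\epsilon$, and let $\delta\le\epsilon/16$ be as in Lemma 4. There is a sequence $\eta\to0$ such that $\max_j\nu_j\le\eta K$ with probability tending to one. Condition on any addresses with this property. Let $U$ be a closed set of size at most $NK$ that contains them. It does not depend on the signs or on the noise.

We first check that the true vector is a good candidate. We have $\mathbb E\,\mathbf u\mathbf u^\top=\operatorname{diag}(\nu_j)$. The squared norm $\|\mathbf u\|^2$ has mean $K$ and variance $2\sum_j\nu_j(\nu_j-1)\le2\eta K^2$. By Lemma 2,

$$\mathbb E\Big\|\frac{\boldsymbol\Phi_U^\top\boldsymbol\Phi\mathbf u}n-\mathbf u_U\Big\|^2\le2\zeta^2K+2\Lambda^2\eta K=o(K),$$

$$\mathbb E\Big\|\frac{\boldsymbol\Phi_U^\top\mathbf z}{an}\Big\|^2\le\frac{N\Gamma K^2}{\gamma^2n}=o(K).$$

Also $\|\mathbf z\|^2/n\to1$ in probability. Hence, with probability $1-o(1)$, all four terms of (6) for $\mathbf v=\mathbf u$ are at most $\delta$, even with $U$ in place of $T$. With probability at least $1-\epsilon$, the pair $(U,\mathbf z)$ has no intruder. Assume both events. Then $\Psi(\hat{\mathbf u})\le\Psi(\mathbf u)\le\delta$.

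Write $\hat{\mathbf u}=\mathbf v'+\mathbf v''$, where $\mathbf v''$ is the restriction of $\hat{\mathbf u}$ to $U$. The space $F(U,\mathbf z)$ contains $\mathbf y$ and $\boldsymbol\Phi\mathbf v''$. If $\|\mathbf v'\|^2\ge\epsilon K$, then $\mathbf v'$ would be an intruder by Lemma 4. Therefore

$$(1-\delta-\epsilon)K\le\|\mathbf v''\|^2\le2K.$$

The vector $\boldsymbol\Phi^\top\mathbf y/(an)$ is within $2\delta\sqrt K$ of $\mathbf u$ on $U$, and within $2\delta\sqrt K$ of $\hat{\mathbf u}$ on the support of $\hat{\mathbf u}$. So $\mathbf u$ and $\mathbf v''$ are within $4\delta\sqrt K$ of each other on the support of $\mathbf v''$. It follows that

$$\langle\mathbf u,\hat{\mathbf u}\rangle=\langle\mathbf u,\mathbf v''\rangle\ge\|\mathbf v''\|^2-4\delta\sqrt K\,\|\mathbf v''\|\ge(1-7\delta-\epsilon)K.$$

Both $\|\mathbf u\|^2$ and $\|\hat{\mathbf u}\|^2$ are at most $(1+\delta)K$. Hence $\|\hat{\mathbf u}-\mathbf u\|^2\le(16\delta+2\epsilon)K\le3\epsilon K$. This holds with probability at least $1-\epsilon-o(1)$, and $\epsilon$ can be arbitrarily small. ∎

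We now prove the converse. Append to each codeword $\mathbf x$ the coordinate $\sqrt{E-\|\mathbf x\|^2}$, which the receiver ignores. This changes neither the error probabilities nor the randomness of the encoder. Writing $n$ for the new blocklength, we may thus assume that $\|\mathbf x(w)\|^2=E$ always, with $KE\le n\Gamma$ and $KE/n\to\Gamma$. Define

$$\bar{\mathbf x}_w=\mathbb E\,\mathbf x(w),\qquad\rho_K=\frac1{ME}\sum_w\|\bar{\mathbf x}_w\|^2\in[0,1].$$

This is the fraction of the energy that is determined by the message alone. Passing to a subsequence, we assume $\rho_K\to\rho$.

**Lemma 6.** *If $P_e^{\rm dist}\to0$, then $C(\Gamma)-S_0\ge t^4/100$, where $t=\rho\Gamma/(1+\Gamma)$.*

*Proof.* We correlate two halves of the message set so that their signals partly cancel. The received power drops linearly in the correlation, while the entropy of the set drops only quadratically.

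*Step 1: a Fano inequality.* Reserve $K$ messages and let $\mathcal M$ be the set of the others. Put $p=(K-K^{2/3})/|\mathcal M|$. Let $\mathbf b\in\{0,1\}^{\mathcal M}$ be random with $\mathbb E b_w=p$ for all $w$, and suppose that $k=\|\mathbf b\|_1$ has variance at most $2K$. Let

$$\mathbf y=\sum_{w\in\mathcal M}b_w\mathbf x(w)+\mathbf z,$$

where $\mathbf b$, the $\mathbf x(w)$ and $\mathbf z$ are independent. Let $V$ be the trace of the covariance of $\mathbf y-\mathbf z$. We claim that

$$H(\mathbf b)\le h(\mathbf y)-h(\mathbf z)+o(n)\le\frac n2\ln\Big(1+\frac Vn\Big)+o(n).\tag{12}$$

Reveal $\min\{k,K+1\}$ to the receiver. If $k\le K$, it adds freshly drawn codewords of $K-k$ reserved messages to $\mathbf y$ and runs the decoder. Otherwise it outputs the empty list. By Chebyshev's inequality $\mathbb P(k>K)\le2K^{-1/3}$, and by Cauchy–Schwarz $\mathbb E[k\mathbf 1\{k>K\}]=o(K)$. So the expected number of active messages outside the list is at most $\epsilon'K$, for some $\epsilon'\to0$.

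The vector $\mathbf b$ is determined by a subset of the list together with the missed messages. Therefore

$$H(\mathbf b|\mathbf y)\le\ln(K+2)+K\ln2+\epsilon'K\ln\frac{eM}{\epsilon'K}=o(n).$$

Together with $h(\mathbf y|\mathbf b)\ge h(\mathbf z)$ and the Gaussian maximum-entropy bound, this proves (12).

*Step 2: independent messages.* Let $\mathbf b$ have iid Bernoulli$(p)$ entries. Then $H(\mathbf b)=nS_0+o(n)$ and $V\le KE\le n\Gamma$. So (12) gives $\Delta:=C(\Gamma)-S_0\ge0$. Suppose, for a contradiction, that $\Delta<t^4/100$. Put

$$\tilde{\mathbf y}=\frac{\mathbf y-\mathbb E\mathbf y}{\sqrt{1+\Gamma}},\qquad\boldsymbol\mu(\mathbf b)=\mathbb E[\tilde{\mathbf y}\,|\,\mathbf b]=\frac{\sum_{w\in\mathcal M}(b_w-p)\bar{\mathbf x}_w}{\sqrt{1+\Gamma}}.$$

Then $\mathbb E\langle\boldsymbol\mu,\tilde{\mathbf y}\rangle=\mathbb E\|\boldsymbol\mu\|^2=nt+o(n)$. Since $\mathbb E\|\tilde{\mathbf y}\|^2\le n$, the first inequality in (12) gives

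$$D\big(P_{\tilde{\mathbf y}}\,\|\,\mathcal N(0,\mathbf I_n)\big)\le nC(\Gamma)+h(\mathbf z)-h(\mathbf y)\le n\Delta+o(n).$$

Talagrand's inequality [18] states that the squared quadratic Wasserstein distance to $\mathcal N(0,\mathbf I_n)$ is at most twice this divergence. We can therefore define $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_n)$ jointly with $(\mathbf b,\tilde{\mathbf y})$ so that $\mathbb E\|\tilde{\mathbf y}-\boldsymbol\xi\|^2\le2n\Delta+o(n)$. By Cauchy–Schwarz and $\Delta<t/100$,

$$\mathbb E\langle\boldsymbol\mu,\boldsymbol\xi\rangle\ge n\big(t-\sqrt{2t\Delta}\big)-o(n)\ge\tfrac67nt-o(n).\tag{13}$$

*Step 3: a negatively correlated copy.* Let $\theta\in(0,1)$ and $\boldsymbol\xi'=-\theta\boldsymbol\xi+\sqrt{1-\theta^2}\,\boldsymbol\xi_0$, where $\boldsymbol\xi_0$ is an independent standard Gaussian vector. Generate $\mathbf b'$ from $\boldsymbol\xi'$ using the conditional law of $\mathbf b$ given $\boldsymbol\xi$. Then $\mathbf b'$ has the law of $\mathbf b$, and $\mathbf b-\boldsymbol\xi-\boldsymbol\xi'-\mathbf b'$ is a Markov chain. Hence

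$$I(\mathbf b;\mathbf b')\le I(\boldsymbol\xi;\boldsymbol\xi')=-\frac n2\ln(1-\theta^2).\tag{14}$$

Let $f(\boldsymbol\xi)=\mathbb E[\boldsymbol\mu(\mathbf b)\,|\,\boldsymbol\xi]$. It has mean zero, so its Hermite expansion by degree is $f=\sum_{i\ge1}f_i$. We have $\sum_i\mathbb E\|f_i\|^2\le nt+o(n)$. The left side of (13) equals $\mathbb E\langle f_1(\boldsymbol\xi),\boldsymbol\xi\rangle$, so Cauchy–Schwarz gives $\mathbb E\|f_1\|^2\ge\frac{36}{49}nt^2-o(n)$. The Hermite formula for correlated Gaussian vectors [21, Ch. 11] now yields

$$\mathbb E\langle\boldsymbol\mu(\mathbf b),\boldsymbol\mu(\mathbf b')\rangle=\sum_{i\ge1}(-\theta)^i\,\mathbb E\|f_i\|^2\le n\Big(-\frac{36}{49}\theta t^2+\theta^2\Big)+o(n).\tag{15}$$

*Step 4: splicing.* For $A\subset\mathcal M$, let $\mathbf b^A$ agree with $\mathbf b$ on $A$ and with $\mathbf b'$ elsewhere. Its weight is a sum of two binomial variables, so its variance is at most $2K$. Thus Step 1 applies to $\mathbf b^A$, with fresh encoder randomness and noise. By (14),

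$$H(\mathbf b^A)\ge H(\mathbf b)-I(\mathbf b;\mathbf b')\ge nS_0+\frac n2\ln(1-\theta^2)-o(n).\tag{16}$$

The trace of the corresponding signal covariance is

$$V^A=V+2\sum_{w\in A,\ w'\in\mathcal M\setminus A}\operatorname{Cov}(b_w,b'_{w'})\,\langle\bar{\mathbf x}_w,\bar{\mathbf x}_{w'}\rangle.$$

Its average over a uniformly random subset $A$ equals

$$V+\frac{1+\Gamma}2\,\mathbb E\langle\boldsymbol\mu(\mathbf b),\boldsymbol\mu(\mathbf b')\rangle-\frac12\sum_{w\in\mathcal M}\operatorname{Cov}(b_w,b'_w)\|\bar{\mathbf x}_w\|^2.$$

Since $\operatorname{Cov}(b_w,b'_w)\ge-p^2$, the last term contributes at most $p^2ME=o(n)$. Fix an $A$ for which $V^A$ is at most the average. By (15),

$$1+\frac{V^A}n\le(1+\Gamma)\Big(1-\frac{18}{49}\theta t^2+\frac{\theta^2}2\Big)+o(1).$$

Insert this and (16) into (12) and pass to the limit:

$$1-2\Delta-\theta^2\le e^{-2\Delta}(1-\theta^2)\le1-\frac{18}{49}\theta t^2+\frac{\theta^2}2.$$

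The choice $\theta=6t^2/49$ gives $\Delta\ge27t^4/2401>t^4/100$, a contradiction. ∎

*Proof of Theorem 2.* (a) Lemma 6 always gives $S_0\le C(\Gamma)$. Let $H_w$ be the entropy of $\mathbf x(w)$ in bits, and let $\pi$ be the probability of its largest atom. If $\pi\le1/2$, then $H_w\ge1$. If $\pi>1/2$, the triangle inequality gives $\|\bar{\mathbf x}_w\|\ge(2\pi-1)\sqrt E$. Moreover $H_w$ is then at least the binary entropy of $\pi$ in bits, which is at least $4\pi(1-\pi)=1-(2\pi-1)^2$. In both cases

$$\|\bar{\mathbf x}_w\|^2/E\ge1-H_w.$$

Averaging over $w$ gives $\rho\ge1-\beta$, and Lemma 6 yields the claim.

(b) Let $q=2^r$ and form $\lfloor K/q\rfloor$ groups of $q$ users. All users of group $i$ send the message $W_i$, where the $W_i$ are independent and uniform. Any remaining users send a fixed message. By symmetry, $P_e^{\rm all}\to0$ implies $\mathbb P(W_1\notin\mathcal L(\mathbf y))\to0$.

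Let $\mathcal B$ be the event that the users of the first group draw $q$ different seeds. It is independent of the messages and has the fixed probability $q!/q^q$. So $W_1$ is still in the list with probability tending to one given $\mathcal B$. On $\mathcal B$ the first group transmits exactly $q\bar{\mathbf x}_{W_1}$, and the other signals are independent of $W_1$. Fano's inequality for lists and the Gaussian capacity bound give

$$(1-o(1))\ln\frac MK\le I(W_1;\,q\bar{\mathbf x}_{W_1}+\mathbf z)\le\tfrac12q^2\rho_KE.$$

Multiplying by $K/n$ and passing to the limit gives $\rho\ge2S_0/(4^r\Gamma)$. Since $P_e^{\rm dist}\le P_e^{\rm all}$, Lemma 6 completes the proof. ∎

## V. Conclusion

For many users at fixed total SNR and $M/K\to\infty$, concatenated SPARCs do not need evenly distributed messages to reach the symmetric Shannon capacity. One private sign per user suffices for every set of distinct messages, and no code achieves this with an encoder entropy bounded below one bit. With arbitrary repetitions, a diverging number of fair bits is necessary and sufficient. We have not determined the exact capacity below one bit of randomness, nor whether an efficient decoder can reach the Shannon limit with a single bit.
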